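# Model-Free Exact Recovery in the Geometric Hidden Community Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Geometric Hidden Community Model (GHCM), each pair of points of a Poisson process carries a random weight whose law depends on their positions and hidden labels. Gaudio and Jin found the exact recovery threshold for known weight distributions that satisfy several regularity assumptions, and asked what happens when the parameters are unknown. We show that no knowledge of the model is needed. A single algorithm, running in time $n^{1+o(1)}$, recovers the communities in every GHCM above its information-theoretic threshold. It is not told the number of communities, their sizes, the interaction range, or a family containing the weight distributions. These distributions need only be measurable functions of the displacement, so they may have different supports, coincide on arbitrary sets, and have infinite range. Exactly at the threshold, we show that knowing the model can be necessary.

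## 1 Introduction

The Stochastic Block Model (SBM) [13] generates a random graph whose edge probabilities are determined by hidden vertex labels. Abbe and Sandon showed that a Chernoff–Hellinger (CH) divergence decides whether all the labels can be recovered [2], and that this threshold can be reached without knowing the parameters [3]. For weighted edges, Xu, Jog, and Loh [18] obtained optimal error rates with unknown, sufficiently regular densities.

Sankararaman and Baccelli [17] introduced a spatial version of the SBM. Its exact recovery threshold follows from the lower bound of [1] and the algorithm of Gaudio, Niu, and Wei [11]. The GHCM of Gaudio, Guan, Niu, and Wei [8] allows several communities and general weights; see also [7, 9]. Gaudio and Jin [10] let the weight distributions vary with distance and proved that the CH threshold is achievable. Their theorem requires a finite range and bounded likelihood ratios. It also requires that two weight distributions agree either at almost all distances or at almost none, and that every community distinguishes every pair of labels.

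Two later works relax these conditions. Hoeneveld, Otto, and Sala [12] allow distributions to coincide on part of the range. They assume a witness-connectivity condition, separation at short distances, and bounded likelihood ratios, and they ask whether the first and last can be removed. Avrachenkov, Kumar, and Leskelä [5] allow infinite range for two symmetric communities on the circle with Bernoulli weights. The GHCM algorithms in this line of work evaluate the true likelihood. Gaudio and Jin [10, Section 5] pose the problem of recovery when the distributions belong to a known family but have unknown parameters.

In this paper, we solve that problem without assuming a family. Our algorithm sees only the locations and weights, and it succeeds on every model strictly above the threshold for estimators that know the model. None of the assumptions above is needed. In dimension $d\ge2$, the threshold is the CH threshold of [10]. In dimension one there is a second obstruction, which we characterize in order to show that the algorithm is optimal there too. Finally, we give a family of models exactly at the threshold, each of which can be solved, although no single estimator solves them all.

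The main difficulty is that estimating the model is not enough. Which distributions coincide, and which permutations of the labels are symmetries, are not stable under estimation error. Moreover, a measurable kernel can be estimated only at an unknown rate, so no error tolerance can be tuned to that rate. We therefore replace likelihood propagation by the minimization of a local loss, and analyze the minimizer by compactness. The same lack of a rate complicates counting the communities, and we handle this with an almost-periodicity argument.

Several ingredients come from earlier work. Refining an approximate labeling one vertex at a time follows [2, 8, 10, 11], and discretizing unknown weights follows [18]. We compare vertices using a version of the similarity distance of Lovász and Szegedy [15]. Almost-periodicity of convolutions is a standard tool in additive combinatorics; see [6]. Our candidate labelings come from the exhaustive sampling method of Arora, Karger, and Karpinski [4].

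### 1.1 Notation and Organization

We write $L=\log n$, $Q_j=[-j,j)^d$, and $\nu_d$ for the volume of the unit ball. Both cardinality and Lebesgue measure are denoted by $|\cdot|$. "With high probability" (w.h.p.) means with probability tending to one for a fixed model, and constants may depend on the model. For probability measures $P,P'$ with densities $f,f'$, and for $s\ge0$ and $s'>0$, let
$$\phi_t(P,P')=\int f^t(f')^{1-t},\qquad \psi(s,s')=s\log(s/s')-s+s'.$$

Section 2 states the results. Section 3 gives the algorithm, Section 4 outlines the lower bounds, and Section 5 discusses open questions. Appendix A collects standard facts, and Appendices B–E contain the full proofs.

## 2 Model and Main Results

We measure lengths in units of $(\log n)^{1/d}$.

**Definition 1.** A *model* consists of a dimension $d$, a label set $Z$ of size $k\geq2$, an intensity $\lambda>0$, a probability vector $\pi$ with positive entries, and probability measures $P_{ab}(z)$ on $\mathbb R$ for $a,b\in Z$ and $z\in\mathbb R^d$. These measures depend measurably on $z$ and satisfy $P_{ab}(z)=P_{ba}(z)=P_{ab}(-z)$. Put $\lambda_a=\lambda\pi_a$. The graph $G$ is sampled as follows.

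1. The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the torus $\mathbb T=(\mathbb R/\ell\mathbb Z)^d$, where $\ell^d=n/L$.
2. The labels $\sigma^*(v)$ are independent with law $\pi$.
3. Given the locations and labels, the weights $X_{uv}=X_{vu}\sim P_{\sigma^*(u)\sigma^*(v)}(u-v)$ are independent. Here $u-v$ is represented in $[-\ell/2,\ell/2)^d$.

The locations and weights are observed.

The model of [10] is the case in which $P_{ab}(z)$ depends only on $|z|$ and is the point mass at zero for $|z|>r$.

A permutation $\omega$ of $Z$ is *permissible* if $\lambda_{\omega(a)}=\lambda_a$ and $P_{\omega(a)\omega(b)}=P_{ab}$ almost everywhere, for all $a,b$. These permutations form a group $\Omega$. As in [8, 10], a labeling achieves *exact recovery* if w.h.p. it equals $\omega\circ\sigma^*$ for some $\omega\in\Omega$. An estimator that is not given the model cannot know the names of the labels, so we ask it for the *true partition* of $V$ into communities.

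The threshold involves two quantities. The first is the CH divergence $I=\min_{a\ne b}I_{ab}\in[0,\infty]$, where
$$I_{ab}=\sup_{0<t<1}\sum_c\lambda_c\int_{\mathbb R^d}\big(1-\phi_t(P_{ac}(z),P_{bc}(z))\big)\,dz .$$
In the setting and notation of [10], $I=\lambda\nu_dr^d\min_{a\ne b}D_+(\theta_a\Vert\theta_b;\pi,g)$.

The second quantity concerns changing many labels at once. In the next definition, $L\mu_{ab}(x)$ should be read as the density of vertices near $x$ that one labeling calls $a$ and another calls $b$.

**Definition 2 (Confusion).** A *confusion* is a family $\mu=(\mu_{ab})_{a,b\in Z}$ of nonnegative locally integrable functions on $\mathbb R^d$ such that, for all labels and almost all $(x,y)$,
$$\mu_{ab}(x)\mu_{a'b'}(y)>0\quad\Longrightarrow\quad P_{aa'}(x-y)=P_{bb'}(x-y).\tag{1}$$
Its marginals are $\rho_a=\sum_b\mu_{ab}$ and $\rho'_b=\sum_a\mu_{ab}$. Its *cost* is $\max\{H(\rho),H(\rho')\}$, where
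$$H(\rho)=\sum_a\int\psi(\rho_a(x),\lambda_a)\,dx.$$
It is *trivial* if there is $\omega\in\Omega$ such that $\mu_{ab}=0$ almost everywhere whenever $b\ne\omega(a)$. Let $J\in[0,\infty]$ be the infimum of the costs of nontrivial confusions.

Both $I$ and $J$ are proportional to $\lambda$, so $\min\{I,J\}=1$ holds for at most one intensity. We state the lower bound first.

**Theorem 1 (Impossibility).** If $\min\{I,J\}<1$, then every estimator, even one that knows the model, fails to return the true partition with probability at least $1/4-o(1)$.

Our main result matches this bound without using the model. Running times count arithmetic operations, with random access to the weights.

**Theorem 2 (Model-free achievability).** There is a deterministic algorithm, whose only inputs are $n$ and $G$, with the following property. For every model with $\min\{I,J\}>1$, w.h.p. it stops within time $n^{1+o(1)}$ and returns the true partition. If the model is then revealed, the classes can be named so as to achieve exact recovery.

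In most cases $J$ can be dropped from both statements. Define
$$\mathcal W_{abc}=\{z:P_{ac}(z)\ne P_{bc}(z)\},\qquad W=\min_{a\ne b}\sum_c\lambda_c|\mathcal W_{abc}|,$$
and note that $W\ge I$.

**Proposition 1.** We always have $J\ge W/2$. We have $J\ge W$, and hence $\min\{I,J\}=I$, in each of the following cases:

1. $d\ge2$;
2. $|\Omega|=1$;
3. for all $a\ne b$, the set $\bigcup_c\mathcal W_{abc}$ has positive measure outside every ball.

If $d=1$, $|\Omega|\ge2$, and $\mathcal W_{abc}=[-r,r]$ up to null sets for all $a\ne b$ and all $c$, then $J=\lambda r$.

The last hypothesis is the distinctness assumption of [10]. Thus Theorem 2 covers every case of [10, Theorem 2]. It also covers the real-weighted models of [12, Theorem 3], whose witness condition gives $W>2$ when $d=1$.

The hypothesis of Theorem 2 cannot be weakened to the mere possibility of exact recovery.

**Theorem 3 (Knowledge matters at the threshold).** For each $d\ge2$, there is a family of two-community models with $I=1<J$ such that exact recovery is possible in each of them, but no single estimator returns the true partition w.h.p. in all of them.

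## 3 Exact Recovery Algorithm

### 3.1 The Algorithm

Set $N=\lfloor\log\log L\rfloor$ and $m=\lceil(\log L)^4\rceil$. Fix a sequence $q_1,q_2,\dots$ of rationals in which each rational appears infinitely often. Define
$$A^j_{uv}=\mathbf 1\{u-v\in Q_j,\ X_{uv}\le q_j\},\qquad K^j_{ab}(z)=\mathbf 1\{z\in Q_j\}\,P_{ab}(z)\big((-\infty,q_j]\big),$$
with $A^j_{uu}=0$. The matrices $A^j$ are observed, and their means $K^j$ are unknown. If any step below is undefined, the algorithm returns an arbitrary partition.

**Step 1 (Learn).** Put $B^j=(A^j)^2/L$ and
$$\hat\Delta(v,v')^2=\frac1L\sum_{j\le N}\ \sum_{w\ne v,v'}\big(B^j_{vw}-B^j_{v'w}\big)^2 .$$
Join $v,v'\in V\cap Q_{N+2}$ if $|v-v'|+\hat\Delta(v,v')\le1/N$. Number the connected components that meet $Q_{N+1}$ by $1,\dots,\hat k$. This gives a labeling $\sigma_0$ of $V\cap Q_{N+1}$.

Let $L\hat\lambda_a$ be the number of vertices in $[0,1)^d$ with $\sigma_0$-label $a$. For a bounded function $g$ supported in $Q_N\times\mathbb R$, we estimate
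$$M_{ab}(g)=\iint g(z,\xi)\,P_{ab}(z)(d\xi)\,dz$$
by
$$\hat M_{ab}(g)=\frac1{\hat\lambda_a\hat\lambda_bL^2}\sum_{\substack{v\in[0,1)^d\\ \sigma_0(v)=a}}\ \sum_{\substack{u\ne v\\ \sigma_0(u)=b}}g(u-v,X_{uv}).$$
For $j\le N$, let $\hat K^j_{ab}$ equal $|C|^{-1}\hat M_{ab}(\mathbf 1_{C\times(-\infty,q_j]})$ on each dyadic cube $C\subset Q_j$ of side $2^{-N}$, and zero outside $Q_j$.

**Step 2 (Select tests).** A *test* is a pair $(t,g)$, where $t\in(0,1)$ is rational and $g=(g_c)$ has one function for each label. Each $g_c$ is a finite rational combination of indicators of bounded rational boxes in $\mathbb R^d\times\mathbb R$. The *score* of the test for the labels $a,b$ is
$$\Gamma_{ab}(t,g)=\min\Big\{\sum_c\lambda_cM_{ac}\big(1-e^{-(1-t)g_c}\big),\ \sum_c\lambda_cM_{bc}\big(1-e^{tg_c}\big)\Big\}.$$
Define $\hat\Gamma_{ab}$ in the same way from $\hat\lambda$ and $\hat M$.

For each number of labels, fix an efficient enumeration in which every test appears infinitely often and the $i$th test is supported in $Q_i\times\mathbb R$. For $a<b$, select the first index $i\le N$ with $\hat\Gamma_{ab}>1+1/i$. Call its function $g^{ab}$, and put $g^{ba}=-g^{ab}$.

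For a list $S$ of labeled vertices $(u,c)$, set
$$T_{ab}(v;S)=\sum_{(u,c)\in S,\ u\ne v}g^{ab}_c(u-v,X_{uv}).$$
Let $\mathtt{Classify}(v;S)$ be the label $a$ with $T_{ab}(v;S)>0$ for all $b\ne a$, or the label $1$ if there is none. We identify a labeling with the list of its labeled vertices.

**Step 3 (Fit).** The *centers* are the points of the grid of mesh $\ell/\lceil\ell\rceil$ in $\mathbb T$. For a center $p$, write $V_p^j=V\cap(p+Q_j)$. For a labeling $\tau$ of $V_p^N$ and $j\le N$, define
$$\hat H_j(p,\tau)=\sum_{C}\sum_a\psi\Big(\frac{|\{v\in p+C:\tau(v)=a\}|}{L},\ \hat\lambda_a|C|\Big),$$
$$F_j(p,\tau)=\frac1L\Big\|\big(A^j_{uv}-\hat K^j_{\tau(u)\tau(v)}(u-v)\big)_{u,v\in V_p^j}\Big\|_{\rm op}.$$
Here $C$ ranges over the dyadic cubes of side $2^{-j}$ in $Q_j$, and the diagonal of the matrix is set to zero. Let
$$\operatorname{Loss}(p,\tau)=\sum_{j\le N}2^{-j}\min\big\{1,\ (\hat H_j(p,\tau)-1)_++F_j(p,\tau)\big\}.$$
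Every list $S\in(V_p^{2N}\times[\hat k])^m$ gives a *candidate* labeling $\mathtt{Classify}(\cdot\,;S)$ of $V_p^N$. Let $\tau_p$ minimize the loss among the candidates, up to an additive error $1/N$.

**Step 4 (Align and refine).** Put $s=\lceil3/\min_a\hat\lambda_a\rceil$. Traverse a spanning tree of the grid from its root. When passing from $p$ to a child $p'$, permute the label names of $\tau_{p'}$ to maximize its agreement with $\tau_p$ on $V_p^s$. Finally, give each vertex $v$ the label $\mathtt{Classify}(v;\tau_p)$, where $p$ is its nearest center.

### 3.2 Proof Sketch

We first show that Step 1 labels one window perfectly. Nearby vertices from different communities are separated in $\hat\Delta$ by a constant. Nearby vertices from the same community need not be joined, since the kernel may oscillate at arbitrarily small scales. However, the set of displacements at which they are joined has volume $L^{-o(1)}$, whatever the kernel. This is enough to connect each community.

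Since $I>1$, some fixed test has score greater than one for each pair of labels. Step 2 therefore stops at a bounded index, so the unknown estimation rate plays no role. Given the true labels of the other vertices, the selected tests classify every vertex with margin of order $L$. A sample of $m$ vertices preserves all these decisions in a window, so the truth is a candidate in Step 3.

The truth has loss $o(1)$ at every center, and hence so does $\tau_p$. Any limit of the joint empirical measure of $(\sigma^*,\tau_p)$ is then a confusion of cost at most one. Since $J>1$, it is trivial. Each $\tau_p$ thus makes $o(L)$ mistakes near $p$, up to a permissible relabeling. Step 4 makes these relabelings agree, and the margin absorbs the remaining mistakes.

## 4 Proof Sketch of Impossibility

When $I<1$, we find a vertex whose weights can be drawn from the same law under two different labels. Infinite range prevents us from splitting the torus into independent pieces. We use a second moment bound instead, based on the integrability of the squared Hellinger distance.

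When $J<1\le I$, we show that $d=1$ and that a confusion of cost below one is a wall: the two labelings agree far to its left and differ by some $\omega\ne\mathrm{id}$ far to its right. A wall and its mirror image both occur w.h.p. Relabeling the arc between them changes the partition but not the law of the observations.

For Theorem 3, we hide a slowly vanishing fraction of the information in weight values that are never seen twice. Only an estimator that knows the model can use these values.

## 5 Discussion

Away from the threshold, knowing the model does not affect whether exact recovery is possible. Our guarantee is asymptotic for each fixed model, and the parameter $N$ grows too slowly for the algorithm to be practical. It would be useful to have finite-sample bounds and an $O(n\log n)$ algorithm for smooth kernels. We also assume that the locations are observed, and we do not classify the models with $\min\{I,J\}=1$.

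## A Preliminaries

**Poisson processes** (see [14]). If a Poisson process has finite intensity measure $\Lambda$ and $f$ is bounded above, then
$$\mathbb E\exp\Big(\sum_uf(u)\Big)=\exp\int(e^f-1)\,d\Lambda.\tag{2}$$
This gives Bernstein's inequality for such sums. For $Y\sim\mathrm{Pois}(t)$, it also gives
$$\mathbb P(\psi(Y,t)>x)\le2e^{-x}.\tag{3}$$
Union bounds over vertices use the Mecke formula: the expected number of vertices, or tuples of vertices, with a given property is computed by adding them to an independent copy of the process.

**Overlap.** Write $\operatorname{ov}(P,P')=\int\min(dP,dP')$. The overlap is supermultiplicative under products, and it does not decrease when the same randomization is applied to both measures. It satisfies
$$\operatorname{ov}\ge\phi_{1/2}^2/2,\qquad (1-\operatorname{ov})^2\le1-\phi_{1/2}^2.\tag{4}$$
Chernoff's theorem holds for arbitrary probability measures, including ones with different supports [16, Theorem 2.1]:
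$$\lim_{i\to\infty}\operatorname{ov}(P^{\otimes i},P'^{\otimes i})^{1/i}=\inf_{0<t<1}\phi_t(P,P').\tag{5}$$

## B Proof of Exact Recovery

Throughout this appendix $I>0$. We often use the fact that $\exp(N^{O(1)})=L^{o(1)}$.

### B.1 Learn

**Proposition 2.** With high probability, $\hat k=k$ and $\sigma_0$ induces the true partition of $V\cap Q_{N+1}$.

*Proof.* Work in the space of square-integrable functions on $Z\times\mathbb R^d$, with measure $\lambda_c\,dy$ on the copy of $\mathbb R^d$ indexed by $c$. Define
$$\kappa^j_{a,x}(c,y)=K^j_{ac}(x-y),\qquad G^j_{a,x}(c,y)=\langle\kappa^j_{a,x},\kappa^j_{c,y}\rangle,$$
$$\Delta(a,x;a',x')^2=\sum_{j\le N}\|G^j_{a,x}-G^j_{a',x'}\|^2 .$$
Changing $x$ translates $\kappa^j_{a,x}$ and $G^j_{a,x}$, so both depend continuously on $x$ in norm.

*Concentration.* Only vertices in $Q_{3N+3}$ enter the computation, and w.h.p. there are at most $LN^{O(1)}$ of them. For two added vertices $v,w$, the count $LB^j_{vw}$ is Poisson with mean
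$$L\,G^j_{\sigma^*(v),v}(\sigma^*(w),w)\le LN^{O(1)}.$$
For two added vertices $v,v'$, the quantity
$$\frac1L\sum_{w\ne v,v'}\big(G^j_{\sigma^*(v),v}-G^j_{\sigma^*(v'),v'}\big)^2(\sigma^*(w),w)$$
has mean $\|G^j_{\sigma^*(v),v}-G^j_{\sigma^*(v'),v'}\|^2$, and the terms of the sum are at most $N^{O(1)}$. By Bernstein's inequality, this quantity and $B^j_{vw}$ are within $L^{-1/3}$ of their means, except with probability $O(\exp(-L^{1/4}))$. A union bound gives, w.h.p.,
$$\big|\hat\Delta(v,v')-\Delta(\sigma^*(v),v;\sigma^*(v'),v')\big|\le L^{-1/8}\qquad\text{for all }v,v'\in V\cap Q_{N+2}.\tag{6}$$

*Different communities are not joined.* Let $a\ne a'$. Since $I>0$, there is a fixed $j$ with $\kappa^j_{a,0}\ne\kappa^j_{a',0}$. Suppose that $G^j_{a,0}=G^j_{a',0}$ almost everywhere. By continuity, $\kappa^j_{a,0}-\kappa^j_{a',0}$ is then orthogonal to every $\kappa^j_{c,y}$, and hence to itself, a contradiction. So there is a constant $\delta>0$ such that $\|G^j_{a,x}-G^j_{a',x'}\|\ge\delta$ whenever $|x-x'|\le\delta$. By (6), for large $n$ no edge joins the two communities.

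*Each community is connected.* Fix $a$ and put $\epsilon=1/(8N)$. Consider the continuous, translation-invariant metric
$$D(x,x')=|x-x'|+\Delta(a,x;a,x').$$
We claim that a closed $D$-ball of radius $\epsilon$ has volume at least $\exp(-N^{O(1)})$.

Let $U$ be a cube of Euclidean diameter $\epsilon/2$ containing the origin. For $x\in U$, the vector $(G^j_{a,x})_{j\le N}$ is the image of $(\kappa^j_{a,x})_{j\le N}$ under a linear operator $\mathcal T$. This operator is the direct sum of the integral operators with kernels $K^j_{cb}(y-y')\mathbf 1\{y'\in Q_{N+1}\}$. Both the Hilbert–Schmidt norm of $\mathcal T$ and the norm of $(\kappa^j_{a,x})_j$ are at most some $\beta=N^{O(1)}$.

At most $(16\beta^2/\epsilon)^2$ singular values of $\mathcal T$ exceed $\epsilon/(16\beta)$. The vectors $(G^j_{a,x})_j$ with $x\in U$ therefore lie within $\epsilon/16$ of a ball of radius $\beta^2$ in a subspace of dimension $N^{O(1)}$. Hence they are covered by $\exp(N^{O(1)})$ balls of radius $\epsilon/4$. One of these balls has a preimage in $U$ of volume at least $|U|\exp(-N^{O(1)})$. This preimage has $D$-diameter at most $\epsilon$, and the claim follows by translation invariance.

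Now take a maximal subset of $Q_{N+1}$ whose points are more than $2\epsilon$ apart in $D$. The $\epsilon$-balls around these points are disjoint and lie in $Q_{N+2}$, so there are at most $L^{o(1)}$ of them. Each ball misses community $a$ with probability at most $\exp(-L^{1-o(1)})$. Thus w.h.p. every point of $Q_{N+1}$ is within $D$-distance $3\epsilon$ of a vertex of community $a$ in $Q_{N+2}$.

Given two vertices of community $a$ in $Q_{N+1}$, divide the segment between them into finitely many steps of $D$-length at most $\epsilon$. Replace each intermediate point by a vertex of community $a$ within distance $3\epsilon$. Consecutive vertices are at most $7\epsilon$ apart, so by (6) they are equal or joined. Finally, every community meets $Q_{N+1}$ w.h.p. ∎

By Proposition 2, the algorithm w.h.p. coincides with one of $k!$ idealized runs, in which $\sigma_0$ is replaced by $\sigma^*$ under a fixed naming of the communities. It suffices to analyze each of these runs. From now on we therefore take $Z=[k]$ and $\sigma_0=\sigma^*$.

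Let $K^{j,i}_{ab}$ be the average of $K^j_{ab}$ over dyadic cubes of side $2^{-i}$. As $i\to\infty$, it converges to $K^j_{ab}$ almost everywhere and in mean.

**Lemma 1.** In probability, $\hat\lambda_a\to\lambda_a$, $\hat\Gamma_{ab}(t,g)\to\Gamma_{ab}(t,g)$ for each fixed test, and $\max_{j\le N}\|\hat K^j_{ab}-K^{j,N}_{ab}\|_\infty\to0$.

*Proof.* We have $|\hat\lambda_a-\lambda_a|\le L^{-1/4}$ w.h.p. By the Mecke formula, $\hat\lambda_a\hat\lambda_b\hat M_{ab}(g)$ has mean $\lambda_a\lambda_bM_{ab}(g)$. Its variance is $O(\|g\|_\infty^2N^{2d}/L)$, because only pairs of terms that share a vertex contribute. Apply Chebyshev's inequality with deviation $L^{-1/4}$. The last assertion involves only $L^{o(1)}$ functions, each normalized by $2^{dN}=L^{o(1)}$, so a union bound applies. ∎

### B.2 Select Tests

**Lemma 2.** Suppose $I>1$. There are constants $i_0$ and $\gamma>0$ such that w.h.p. Step 2 selects a test of index at most $i_0$ for each pair, and
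$$T_{ab}(v;\omega\circ\sigma^*)\ge\gamma L\quad\text{for all }v\in V,\ \omega\in\Omega,\ a=\omega(\sigma^*(v)),\ b\ne a.\tag{7}$$

*Proof.* Fix $a<b$. By monotone convergence and continuity in $t$, there are an integer $R$ and a rational $t$ such that
$$\sum_c\lambda_c\int_{Q_R}\big(1-\phi_t(P_{ac}(z),P_{bc}(z))\big)\,dz>1.\tag{8}$$
Let $\Lambda_a$ be the finite measure $\lambda_c\,dz\,P_{ac}(z)(d\xi)$ on $Z\times Q_R\times\mathbb R$, and define $\Lambda_b$ similarly. Let $f_a,f_b$ be their densities with respect to $\Lambda_a+\Lambda_b$, and let $g$ be $\log(f_a/f_b)$ truncated to $[-\beta,\beta]$.

As $\beta\to\infty$, both $f_ae^{-(1-t)g}$ and $f_be^{tg}$ converge to $f_a^tf_b^{1-t}$, also where one density vanishes. Both are bounded by $f_a+f_b$. So both terms in the score converge to the left side of (8). Fix a large $\beta$ and approximate $g$ in measure by uniformly bounded rational step functions. This gives a test with score greater than one.

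That test occurs at some index $i_0$ for which its score exceeds $1+2/i_0$. By Lemma 1, w.h.p. the selected test has index at most $i_0$ and true score at least $1+1/(2i_0)$. Take $i_0$ large enough for all pairs, and put $\gamma=1/(4i_0)$.

Consider any of the finitely many tests with these two properties, and write $\Gamma$ for its score. For an added vertex $v$ of label $a$, Markov's inequality and (2) give
$$\mathbb P\big(T_{ab}(v;\sigma^*)<\gamma L\big)\le n^{\gamma}\,\mathbb Ee^{-(1-t)T_{ab}(v;\sigma^*)}\le n^{\gamma-\Gamma}=o(1/n).$$
For label $b$, the same bound for $T_{ba}$ follows from $\mathbb Ee^{tT_{ab}}\le n^{-\Gamma}$. A union bound proves (7) for the identity, simultaneously for all these tests. The other cases follow because $(G,\omega\circ\sigma^*)$ has the same law as $(G,\sigma^*)$. ∎

**Lemma 3.** Suppose $I>1$. With high probability, for every center $p$ we have $|V_p^{2N}|\le L\log L$, and the restriction of $\sigma^*$ to $V_p^N$ is a candidate.

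*Proof.* The size bound follows from (3). Fix an outcome for which this bound and Lemma 2 hold. Draw $m$ vertices independently and uniformly from $V_p^{2N}$, and let $S$ list them with their true labels.

For $v\in V_p^N$ and $b\ne\sigma^*(v)$, the terms of $T_{\sigma^*(v)b}(v;S)$ are bounded by a constant. By (7), each has mean at least $\gamma/\log L$. By Hoeffding's inequality, the sum is nonpositive with probability at most $\exp(-c(\log L)^2)$ for a constant $c>0$. There are at most $kL\log L$ choices of $(v,b)$, so some list $S$ classifies all of $V_p^N$ correctly. ∎

### B.3 Fit

Define $H_j$ like $\hat H_j$, with $\lambda_a$ in place of $\hat\lambda_a$. Also define
$$e_{j,i}=\max_{v\in V}\frac1L\sum_{u\ne v}\max_{a,b}\big|K^{j,i}_{ab}-K^j_{ab}\big|(u-v).$$

**Lemma 4.** Fix $j$ and $\epsilon>0$.

1. With high probability, $H_j(p,\sigma^*)\le1+\epsilon$ and $|V_p^j|\le C_jL$ for all $p$, where $C_j$ is a constant. Also, $\max_{p,\tau}|\hat H_j(p,\tau)-H_j(p,\tau)|\to0$ in probability.
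2. There is $i_1=i_1(j,\epsilon)$ such that, for large $n$, $\mathbb P(e_{j,i}>\epsilon)\le\lambda/n$ for every $i\ge i_1$.
3. $\max_pF_j(p,\sigma^*)\to0$ in probability.

Consequently, $\max_p\operatorname{Loss}(p,\sigma^*)\to0$ in probability.

*Proof.* For part 1, $LH_j(p,\sigma^*)$ is a sum of a fixed number of independent variables of the form $\psi(Y,\mathbb EY)$, with $Y$ Poisson. By (3), its exponential moment of any order $\theta<1$ is bounded. Hence
$$\mathbb P\big(H_j(p,\sigma^*)>1+\epsilon\big)=O(n^{-\theta(1+\epsilon)}).$$
Choose $\theta(1+\epsilon)>1$ and sum over the $O(n)$ centers. A bound on $H_j$ bounds each count by a constant times $L$. The last assertion then follows from $\hat\lambda_a\to\lambda_a$.

For part 2, let $f=\max_{a,b}|K^{j,i}_{ab}-K^j_{ab}|\le1$ and $\theta=3/\epsilon$. For large $i$ we have $\lambda e^\theta\int f\le1$. By (2) and the Mecke formula,
$$\mathbb P(e_{j,i}>\epsilon)\le\lambda n\exp\Big(-3L+\lambda Le^\theta\int f\Big)\le\lambda/n.$$

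For part 3, condition on locations and labels such that $|V_p^j|\le C_jL$. The matrix with off-diagonal entries $A^j_{uv}-K^j_{\sigma^*(u)\sigma^*(v)}(u-v)$ is symmetric, and its entries above the diagonal are independent, centered, and bounded by one. Apply Hoeffding's inequality on a $1/4$-net of the unit sphere. The norm of this matrix exceeds $\epsilon L$ with probability at most $2\cdot9^{C_jL}e^{-c\epsilon^2L^2}=o(1/n)$.

The operator norm of a matrix is at most its largest absolute row or column sum. So replacing $K^j$ by $\hat K^j$ changes the norm by at most
$$L\Big(e_{j,N}+C_j\max_{a,b}\|\hat K^j_{ab}-K^{j,N}_{ab}\|_\infty\Big),$$
which is $o(L)$ in probability by part 2 and Lemma 1.

The statement about the loss follows because its terms with $j>j_0$ sum to at most $2^{-j_0}$. ∎

The next proposition shows that small loss forces a labeling to be nearly correct.

**Proposition 3.** Suppose $J>1$. Let $\tau_p$ be any random labelings with $\max_p\operatorname{Loss}(p,\tau_p)\to0$ in probability. Then for each fixed integer $R$,
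$$\max_p\min_{\omega\in\Omega}\frac1L\big|\{v\in V_p^R:\tau_p(v)\ne\omega(\sigma^*(v))\}\big|\to0\quad\text{in probability}.\tag{9}$$

*Proof.* Suppose instead that, for some $\eta>0$ and infinitely many $n$, the left side exceeds $\eta$ with probability at least $\eta$. The hypothesis and Lemmas 1 and 4, with rational tolerances, give countably many high-probability events. By a diagonal choice, we can pick a sequence of values of $n$, with one outcome for each, such that the left side of (9) exceeds $\eta$ and each of those events eventually holds. The rest of the proof is deterministic. Translate an offending center to the origin, and write $\tau$ for its labeling.

*Constructing a limit.* Let $\mu^n_{ab}$ put mass $1/L$ at each vertex with $\sigma^*(v)=a$ and $\tau(v)=b$. Pass to a subsequence on which $\mu^n_{ab}(C)$ converges for every dyadic cube $C$. Let $\mu^{(j)}_{ab}$ be the function that is constant on dyadic cubes of side $2^{-j}$ and has these limiting masses.

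Both $H_j(0,\sigma^*)$ and $H_j(0,\tau)$ are at most $1+o(1)$. Since $\psi$ is homogeneous, each of the two marginals $\rho^{(j)}$ of $\mu^{(j)}$ satisfies
$$\sum_a\int_{Q_j}\psi(\rho^{(j)}_a,\lambda_a)\le1.$$
The function $\psi$ is superlinear in its first argument. So on every fixed box, $(\mu^{(j)}_{ab})_j$ is a uniformly integrable martingale. It converges almost everywhere and in mean to a function $\mu_{ab}$ with the same dyadic masses. By Fatou's lemma, the marginals of $\mu$ satisfy $H(\rho)\le1$ and $H(\rho')\le1$. On each dyadic cube, $\mu^n_{ab}$ converges weakly to $\mu_{ab}(x)\,dx$.

*The limit is a confusion.* Fix $j$, a rational $\epsilon>0$, and $i\ge i_1(j,\epsilon)$. Both $F_j(0,\sigma^*)$ and $F_j(0,\tau)$ tend to zero. Subtract the two matrices that define them, and replace $\hat K^j$ by $K^{j,i}$ using row and column sums as above. It follows that the matrix on $V_0^j$ with off-diagonal entries
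$$\big(K^{j,i}_{\sigma^*(u)\sigma^*(v)}-K^{j,i}_{\tau(u)\tau(v)}\big)(u-v)$$
has norm at most $(2\epsilon+o(1))L$.

Let $C,C'\subset Q_j$ be dyadic cubes. Evaluate this matrix on the indicator vectors of
$$\{u\in C:(\sigma^*(u),\tau(u))=(a,b)\}\quad\text{and}\quad\{v\in C':(\sigma^*(v),\tau(v))=(a',b')\},$$
and divide by $L^2$. The function $K^{j,i}(x-y)$ is bounded and continuous almost everywhere, and the omitted diagonal contributes $O(1/L)$. Letting $n\to\infty$ gives
$$\Big|\int_C\int_{C'}\big(K^{j,i}_{aa'}-K^{j,i}_{bb'}\big)(x-y)\,\mu_{ab}(x)\mu_{a'b'}(y)\,dy\,dx\Big|\le2C_j\epsilon .$$
Let $i\to\infty$, using dominated convergence, and then let $\epsilon\to0$. Since $C$ and $C'$ are arbitrary,
$$\big(K^j_{aa'}-K^j_{bb'}\big)(x-y)\,\mu_{ab}(x)\mu_{a'b'}(y)=0\quad\text{almost everywhere on }Q_j\times Q_j.$$
Each rational equals $q_j$ for arbitrarily large $j$, so (1) holds.

Thus $\mu$ is a confusion of cost at most $1<J$, and it is trivial for some $\omega\in\Omega$. Then $\sum_a\sum_{b\ne\omega(a)}\mu^n_{ab}(Q_R)\to0$, which contradicts the choice of center. ∎

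### B.4 Align and Refine

**Lemma 5.** Suppose (9) holds for every $R$, and fix $R$. After the alignment in Step 4, w.h.p. there is a single $\omega\in\Omega$ such that every $\tau_p$ differs from $\omega\circ\sigma^*$ on $o(L)$ vertices of $V_p^R$, uniformly in $p$.

*Proof.* Let $s_1=\lceil2.5/\min_a\lambda_a\rceil$. After enlarging $R$, we have $s_1\le s\le R-1$ w.h.p. Each community has a Poisson number of vertices in $V_p^{s_1}$, with mean at least $5L$. Since $\psi(1,5)>2$, (3) shows that w.h.p. all these counts are at least $L$.

Let $\omega$ attain the minimum in (9) at the root. Suppose $\tau_p$ has been aligned to $\omega\circ\sigma^*$. Let $p'$ be a child of $p$, and let $\omega'$ attain the minimum at $p'$. Since $V_p^s\subset V_p^R\cap V_{p'}^R$, applying $\omega\circ(\omega')^{-1}$ to $\tau_{p'}$ leaves $o(L)$ disagreements on $V_p^s$. Any other permutation leaves at least $L-o(L)$. So the correct permutation is chosen. Alignment only renames labels, so the errors do not accumulate along the tree. ∎

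*Proof of Theorem 2.* By Lemmas 3 and 4, the labelings chosen in Step 3 satisfy the hypothesis of Proposition 3. Apply Lemma 5 with $R=i_0+1$. The selected tests are bounded by a constant and supported in $Q_{i_0}\times\mathbb R$. Hence, uniformly over vertices $v$ with nearest center $p$,
$$T_{ab}(v;\tau_p)=T_{ab}(v;\omega\circ\sigma^*)+o(L).$$
By (7), the output is $\omega\circ\sigma^*$ w.h.p.

After the vertices are sorted into grid cells, Steps 1 and 2 take polylogarithmic time. There are $O(n)$ centers. With high probability each has at most $(kL\log L)^m$ candidates, and each loss can be evaluated to the required accuracy in polylogarithmic time. Step 4 takes polylogarithmic time per center. The total is $n\exp(O((\log\log n)^5))=n^{1+o(1)}$.

If the model is revealed, choose the bijection $\iota$ from the learned labels to $Z$ that minimizes
$$\sum_a|\hat\lambda_a-\lambda_{\iota(a)}|+\sum_{j\le N}2^{-j}\min\Big\{1,\sum_{a,b}\int\big|\hat K^j_{ab}-K^j_{\iota(a)\iota(b)}\big|\Big\}.$$
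By Lemma 1, this expression converges in probability, and its limit is zero exactly when $\iota\in\Omega$. So the renamed output achieves exact recovery. ∎

## C Confusions and Dimension One

**Lemma 6.** Let $\mu$ be a nontrivial confusion of cost less than $W$. Then $d=1$ and the cost is at least $W/2$. Moreover, after a permissible relabeling of the second index, there are constants $R_0,R_1$ and $\omega\in\Omega\setminus\{\mathrm{id}\}$ with the following properties.

1. The function $\mu_{ab}$ vanishes almost everywhere on $(-\infty,-R_0)$ unless $b=a$, and on $(R_0,\infty)$ unless $b=\omega(a)$.
2. If $\mu_{ab}$ is not zero almost everywhere, then $P_{ac}(z)=P_{bc}(z)$ for all $c$ and almost all $|z|\ge R_1$.

*Proof.* Let $E_c=\{\rho_c=0\}$ and $E'_c=\{\rho'_c=0\}$, and let $E$ be the union of all these sets. Since $\psi(0,\lambda_c)=\lambda_c$, both $\sum_c\lambda_c|E_c|$ and $\sum_c\lambda_c|E'_c|$ are at most the cost. In particular, $|E|<\infty$.

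Let $S_{ab}$ be the closed support of the measure $\mu_{ab}(x)\,dx$. For **every** $x\in S_{ab}$ and all $c,c'$,
$$P_{ac}(x-y)=P_{bc'}(x-y)\quad\text{for almost all }y\text{ with }\mu_{cc'}(y)>0.\tag{10}$$
Indeed, for each $R$ the function
$$x\mapsto\int_{Q_R}\mathbf 1\{P_{ac}(x-y)\ne P_{bc'}(x-y)\}\,\mu_{cc'}(y)\,dy$$
is the convolution of a bounded function with an integrable one, so it is continuous. By (1), it vanishes on $S_{ab}$.

*Conflicting supports are separated.* We claim that $S_{ab}$ and $S_{ab'}$ are at positive distance when $b\ne b'$. Suppose instead that $x_i\in S_{ab}$ and $x_i+t_i\in S_{ab'}$, with $t_i\to0$. Use the metric
$$\delta(P,P')=\sum_j2^{-j}\big|P((-\infty,q_j])-P'((-\infty,q_j])\big|.$$
Fix $c'$. For almost every $z$ with $x_i-z\notin E'_{c'}$, (10) gives a label $c$ such that $P_{bc'}(z)=P_{ac}(z)$ and $P_{b'c'}(z+t_i)=P_{ac}(z+t_i)$. For these $z$,
$$\delta\big(P_{bc'}(z),P_{b'c'}(z)\big)\le2\max_{c_1,c_2}\delta\big(P_{c_1c_2}(z),P_{c_1c_2}(z+t_i)\big).$$
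By continuity of translations, the right side tends to zero in measure on bounded sets. Hence every bounded measurable subset of $\mathcal W_{bb'c'}$ lies in $x_i-E'_{c'}$ up to measure $o(1)$. This gives $|E'_{c'}|\ge|\mathcal W_{bb'c'}|$ for all $c'$. The cost is then at least $W$, a contradiction.

By symmetry, $S_{ab}$ and $S_{a'b}$ are also at positive distance when $a\ne a'$. Let $h>0$ be a lower bound for all these distances.

*Behavior at infinity.* Choose $R_0$ so that no open ball of diameter $h/2$ centered outside $[-R_0,R_0]^d$ is contained in $E$ up to a null set. For such a ball, consider the pairs $(a,b)$ for which $S_{ab}$ meets it. Every $a$ occurs in some pair, so by separation these pairs form the graph of a permutation. Separation also shows that overlapping balls give the same permutation. Thus each component $U$ of the complement of $[-R_0,R_0]^d$ has a permutation $\omega_U$ such that $S_{ab}\cap U=\emptyset$ unless $b=\omega_U(a)$.

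On $U$ we have $\rho_a=\rho'_{\omega_U(a)}$ almost everywhere. Since $|U|=\infty$ and the cost is finite, $\lambda_a=\lambda_{\omega_U(a)}$. For every $z$, the set of $x$ with $x,x-z\in U\setminus E$ has positive measure. By (1) and Fubini's theorem, $\omega_U$ therefore preserves $P$, so $\omega_U\in\Omega$. Relabel the second index so that $\omega_U$ is the identity on the only component if $d\ge2$, or on the left component if $d=1$.

*Extreme points.* The closed set $S=\bigcup_{a\ne b}S_{ab}$ is nonempty because $\mu$ is nontrivial. It is compact if $d\ge2$ and bounded below if $d=1$. So it contains a point $x$ with smallest first coordinate, say $x\in S_{ab}$ with $a\ne b$.

On the half-space $\{y_1<x_1\}$ we have $\rho_c=\mu_{cc}$ almost everywhere. By (10), almost every $y$ in this half-space with $x-y\in\mathcal W_{abc}$ belongs to $E_c$. The set $\mathcal W_{abc}$ is symmetric, so this half-space contributes at least $W/2$ to $H(\rho)$.

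If $S$ were bounded, a point with largest first coordinate would give another $W/2$ from a disjoint half-space, which is impossible. Hence $S$ is unbounded. This forces $d=1$, and the permutation $\omega$ on the right component is not the identity. Property 1 follows.

For property 2, take a bounded set $A$ of positive measure on which $\mu_{ab}>0$. For all large $z$, the set $A-z$ lies in $(-\infty,-R_0)$ and satisfies $|(A-z)\cap E|<|A|$. So $\mu_{ab}(x)\mu_{cc}(x-z)>0$ on a set of $x$ of positive measure. Now apply (1), Fubini's theorem, and the evenness of $P$. ∎

*Proof of Proposition 1.* Lemma 6 gives $J\ge W/2$. Each of the three listed conditions contradicts the conclusion of that lemma, so each gives $J\ge W$.

In the last case, $W=2\lambda r$, so $J\ge\lambda r$. For the reverse inequality, take $\omega\in\Omega\setminus\{\mathrm{id}\}$. Let $\mu_{ab}$ equal $\lambda_a\mathbf 1\{b=a\}$ on $(-\infty,0)$, zero on $[0,r]$, and $\lambda_a\mathbf 1\{b=\omega(a)\}$ on $(r,\infty)$. This is a nontrivial confusion of cost $\lambda r$. ∎

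## D Proof of Impossibility

We prove Theorem 1 in two cases.

**Case 1: $I<1$.** Fix $a\ne b$ with $I_{ab}=1-3\epsilon$, where $\epsilon>0$. Put
$$h_c(z)=1-\phi_{1/2}(P_{ac}(z),P_{bc}(z))^2.$$
Then $\sum_c\lambda_c\int h_c\le2I_{ab}$. Choose $R$ so that $\sum_c\lambda_c\int_{|z|>R}h_c\le\epsilon$.

Split the labeled process into independent Poisson processes $V_0$ and $V_1$. The process $V_1$ has intensity $n^{-\epsilon}L$ for each of the labels $a$ and $b$, and contains no other labels. Given the labeled set $V_0$, consider the two laws of the weights between $V_0$ and a vertex at $x$ with label $a$ or $b$. Let $\alpha(x)$ be their overlap, and let $\alpha_R(x)$ be the overlap when only vertices within distance $R$ are used. By supermultiplicativity and (4),
$$2\alpha(x)\ge Y(x):=\alpha_R(x)\prod_{u\in V_0,\ |u-x|>R}\big(1-h_{\sigma^*(u)}(u-x)\big).$$

*First moment.* The mean $\mathbb E\alpha_R(x)$ is the overlap of two marked Poisson processes on the ball of radius $R$. They arise by the same superposition and thinning from $\lceil L\rceil$ independent copies of the processes with intensities $\lambda_c\,dz\,P_{ac}(z)(d\xi)$ and $\lambda_c\,dz\,P_{bc}(z)(d\xi)$. For one copy, the value of $\phi_t$ is
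$$\exp\Big(-\sum_c\lambda_c\int_{|z|\le R}\big(1-\phi_t(P_{ac}(z),P_{bc}(z))\big)\,dz\Big)\ge e^{-I_{ab}}.$$
So (5) gives $\mathbb E\alpha_R(x)\ge n^{-I_{ab}-o(1)}$. The product in $Y(x)$ is independent of $\alpha_R(x)$, and by (2) its mean is at least $n^{-\epsilon}$. Hence
$$\bar Y:=\mathbb EY(x)\ge n^{-1+2\epsilon-o(1)}.$$

*Second moment.* On $\mathbb T$, let $\bar h_c$ equal one on the ball of radius $R$ and $h_c$ elsewhere. Put
$$\chi(t)=\sum_c\lambda_c\int_{\mathbb T}\bar h_c(z)\bar h_c(z-t)\,dz.$$
Suppose $|x-x'|>2R$. In the two products in $Y(x)Y(x')$, discard the factors from vertices within distance $R$ of $x$ or $x'$. Independence and (2) then give
$$\mathbb E\,Y(x)Y(x')\le\bar Y^2e^{L\chi(x-x')}.$$
Since each $h_c$ is integrable, $\int\chi=O(1)$, and there is a constant $R'>2R$ with $\chi(t)\le1/2$ for $|t|>R'$. For such $t$ we have $e^{L\chi(t)}-1\le L\sqrt n\,\chi(t)$. For closer pairs we use $Y\le1$. Therefore
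$$\frac{\operatorname{Var}\int_{\mathbb T}Y}{(\ell^d\bar Y)^2}=O\Big(\frac1{\ell^d\bar Y}+\frac{L\sqrt n}{\ell^d}\Big)=o(1).$$
It follows that $\int_{\mathbb T}\alpha\ge n^{2\epsilon-o(1)}$ w.h.p.

*An ambiguous vertex.* Mark each $v\in V_1$ with probability $\alpha(v)$, independently of its label. A marked vertex draws its weights to $V_0$ from the normalized minimum of the two laws. An unmarked vertex uses the normalized remainder of its own law. This reproduces the model. Given $V_0$, the number of marked vertices is Poisson, and w.h.p. its mean is at least $n^{\epsilon-o(1)}$.

Choose a marked vertex $v$ uniformly, and reveal $v$, the split, the marks, and all other labels. The label of $v$ is uniform on $\{a,b\}$, and it affects only the weights from $v$ to the rest of $V_1$. By the Mecke formula given $V_0$, the expected sum over marked vertices $v'$ of
$$\sum_{u\in V_1\setminus\{v'\}}h_{\sigma^*(u)}(u-v')$$
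is $O(n^{-\epsilon}L)$ times the expected number of marked vertices. So for the chosen vertex $v$, this quantity tends to zero in probability. By (4), the two conditional laws of the weights then have overlap $1-o(1)$. The two labels give different partitions w.h.p., so every estimator fails with probability at least $1/2-o(1)$.

**Case 2: $J<1\le I$.** Take a nontrivial confusion $\mu$ of cost less than $1-2\epsilon$, for some $\epsilon>0$. Since $W\ge I\ge1$, Lemma 6 applies, and $d=1$. By its property 2, if neither $\mu_{ab}$ nor $\mu_{a'b'}$ is zero almost everywhere, then
$$P_{aa'}(z)=P_{ba'}(z)=P_{bb'}(z)\quad\text{for almost all }|z|\ge R_1.\tag{11}$$

Put $R=R_0+R_1$. Redefine $\mu_{ab}$ as $\lambda_a\mathbf 1\{b=a\}$ on $(-\infty,-R)$ and as $\lambda_a\mathbf 1\{b=\omega(a)\}$ on $(R,\infty)$. The cost does not increase. Condition (1) still holds at distances at least $R_1$ by (11). At smaller distances, a modified point interacts only with points beyond $\pm R_0$ on its own side, where (1) follows from permissibility.

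*Planting a wall.* A Poisson process on $[-R,R]$ with intensity $L\mu_{ab}$ for each label pair $(a,b)$ gives two labeled configurations $\zeta_1,\zeta_2$ with the same locations. Let $\Pi_1,\Pi_2$ be their laws, and let $\Pi$ be the law of the labeled vertices of the model on this interval. By the law of large numbers,
$$\frac1L\log\frac{d\Pi_1}{d\Pi}(\zeta_1)=\frac1L\sum_{(u,a)\in\zeta_1}\log\frac{\rho_a(u)}{\lambda_a}-\sum_a\int_{-R}^R(\rho_a-\lambda_a)\longrightarrow H(\rho)$$
in probability. The same holds for $\zeta_2$, with limit $H(\rho')$.

Restrict the joint law of $(\zeta_1,\zeta_2)$ to the event that both likelihood ratios are at most $n^{1-\epsilon}$, and multiply it by $n^{-1+\epsilon}$. The resulting measure $\Xi$ has mass $(1-o(1))n^{-1+\epsilon}$, and both of its marginals are at most $\Pi$.

We can therefore sample $\Pi$ as follows. With probability equal to the mass of $\Xi$, declare the interval *special*, draw a pair from the normalization of $\Xi$, and choose one of its two configurations by a fair coin. Otherwise, sample from the normalized remainder of $\Pi$.

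*Relabeling an arc.* Use this procedure on $\Theta(n/L)$ disjoint intervals in $(0,\ell/4)$. Use its mirror image on $\Theta(n/L)$ disjoint intervals in $(\ell/2,3\ell/4)$. With high probability, each group contains a special interval. Let $B_1$ be the leftmost special interval in the first group and $B_2$ the rightmost in the second. Let $A$ be the arc between them that contains $[\ell/4,\ell/2]$.

Condition on $B_1$ and $B_2$, on the pairs drawn there, and on the labeled vertices outside $B_1\cup A\cup B_2$. The two coins remain fair and independent. Nothing in $A$ was examined in choosing $B_1$ and $B_2$, so its labeled configuration $\zeta$ still has its original law, which is invariant under $\omega$.

Couple the outcome in which both coins select the first configuration and $A$ carries $\zeta$ with the outcome in which both select the second and $A$ carries $\omega\circ\zeta$. The locations agree. Almost surely, every weight has the same law in both outcomes. At distances at least $R_1$ this follows from (11). At smaller distances it follows from permissibility and from (1) for $\mu$ and its reflection. We can thus make the observations identical.

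The two partitions differ w.h.p., since a label moved by $\omega$ occurs both in $A$ and in $(3\ell/4,\ell)$. Each of the two coin events has probability $1/4$, so every estimator fails with probability at least $1/4-o(1)$. ∎

## E Proof of Theorem 3

Fix $\alpha\in(0,1/2)$, put $\varphi=2\sqrt{\alpha(1-\alpha)}$, and choose $\lambda$ so that $\lambda\nu_d(1-\varphi)=1$. The labels are uniform on $\{\pm1\}$, and the weights are zero beyond distance one. For $|u-v|\le1$, let
$$Y_{uv}=\sigma^*(u)\sigma^*(v)\xi_{uv},$$
where the $\xi_{uv}$ are independent signs, each equal to $-1$ with probability $\alpha$. Let $U_{uv}$ be independent positive integers with a common law, chosen below. For each function $f:\mathbb N\to\{\pm1\}$, our family contains the model with weights
$$X_{uv}=Y_{uv}\,f(U_{uv})\,U_{uv}.$$
Each of these models, like the model with weights $Y$, has $I=1$ and $J\ge W=\lambda\nu_d>1$.

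**Each model can be solved.** Knowing $f$, we recover $Y$ from $X$. Run Step 1 on $Y$, minimize the loss in Step 3 over all labelings, and align. Lemmas 4 and 5 and Propositions 2 and 3 need only $I>0$ and $J>1$. So, up to a global sign, each $\tau_p$ has $o(L)$ errors in $V_p^2$.

Label each vertex $v$ by the sign of $\sum_{u}\tau_p(u)Y_{uv}$, where $p$ is its nearest center. Then repeat this majority vote once, using the new labels.

Put $S_v=\sum_{0<|u-v|\le1}\xi_{uv}$ and $\theta=\frac12\log\frac{1-\alpha}\alpha$, so that $\mathbb Ee^{-\theta\xi_{uv}}=\varphi$. Call $v$ *weak* if $S_v\le\varphi L/(4\theta)$. For two added vertices, (2) and the inequality $2(1-\varphi)\ge1-\varphi^2$ give
$$\mathbb Ee^{-\theta(S_u+S_v)}\le e^{2\theta}n^{-\lambda\nu_d(1-\varphi^2)}=e^{2\theta}n^{-1-\varphi}.$$
The expected number of pairs of weak vertices within distance one is therefore $O(Ln^{-\varphi/2})=o(1)$.

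The first vote is correct at every vertex that is not weak. In the second vote, such a vertex has only $O(1)$ weak neighbors, so it stays correct. A weak vertex has only correctly labeled neighbors, so it is correct if $S_v>0$. Exponential tilting gives
$$\mathbb P(S_v\le0)=n^{-1}\,\mathbb E\big[e^{\theta\tilde S}\mathbf 1\{\tilde S\le0\}\big],$$
where $\tilde S$ is the difference of two independent Poisson variables with the same diverging mean. The right side is $o(1/n)$, and exact recovery follows.

**No estimator solves them all.** Let $\mathcal E_i$ be the model with weights $Y$ in which each weight is independently replaced by zero with probability $1/i$. Its CH divergence is $1-1/i$. By Theorem 1, we can choose $n_1<n_2<\cdots$ so that every estimator fails in $\mathcal E_i$ at size $n_i$ with probability at least $1/5$.

Split $\mathbb N$ into blocks of sizes $n_1^5,n_2^5,\dots$. Let the law of $U_{uv}$ spread mass $1/i-1/(i+1)$ uniformly over the $i$th block. At size $n=n_i$, call the values in blocks $i,i+1,\dots$ *rare*. They have total mass $1/i$, and each has mass at most $n^{-5}$. The expected number of pairs of weights is $O(n^4)$, so w.h.p. no rare value occurs twice.

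Now let the values of $f$ be independent fair signs. If no rare value is repeated, the weights with rare $U_{uv}$ have independent fair signs, regardless of the labels. Up to total variation $o(1)$, the observations can therefore be simulated from a sample of $\mathcal E_i$ at size $n_i$, by assigning rare values and fair signs to the erased pairs.

Consequently, for any estimator that is not given $f$, the failure probability at size $n_i$, averaged over $f$, is at least $1/5-o(1)$. If the failure probability tended to zero for every $f$, this average would tend to zero by bounded convergence. This contradiction completes the proof. ∎
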